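# Sharp Learning Rates for the Infinity Norm Based Neural Network Algorithm for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Xing and Nan proved that the differential equation of their infinity norm rule aligns the weight vector with the principal eigenvector. We prove convergence of the discrete algorithm itself and find how large its learning rate $\eta$ may be. In dimension $n\ge81$, the averaged iteration converges to a principal eigenvector, for every positive definite matrix with simple largest eigenvalue $\lambda_1$ and every start in the cube $\|w\|_\infty\le\lambda_1$ with nonzero principal component, if and only if $\eta\lambda_1\le\sqrt{2/(\sqrt n-1)}$. For starts in the Euclidean ball of radius $\lambda_1$, the critical value of $\eta\lambda_1$ has order $1/\ln n$. The on-line algorithm converges almost surely, from almost every start in a cube, for bounded stationary ergodic inputs with an eigengap. Its learning rate bound has the optimal order $n^{-1/4}$. The convergence theorems hold for arbitrary norms.**

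***Index Terms*—Principal component analysis; Neural network; Learning rate; Convergence.**

## I. Introduction

A single linear neuron can perform principal component analysis (PCA) without storing a correlation matrix. Let $x(t)\in\mathbb R^n$ be a zero mean stationary process with $R=E(x(t)x^T(t))$, and let $y(t)=w^T(t)x(t)$ be the output of the neuron. The **OJA rule** [2] stabilizes Hebbian learning by a decay term:

$$w(t+1)=w(t)+\eta(t)[x(t)y(t)-y^2(t)w(t)].\tag{1}$$

The **norm based rules** use a norm $N$ of the weight vector instead:

$$w(t+1)=w(t)+\eta(t)[x(t)y(t)-N(w(t))w(t)].\tag{2}$$

They include the **1-norm rule** of Liu and You [3] and the **∞-norm rule** of Liu, Xing and Nan [1]. Averaging over the input, with a constant learning rate, gives

$$w(t+1)=w(t)+\eta[Rw(t)-N(w(t))w(t)],\tag{3}$$

and the limit $\eta\to0$ is

$$\frac{dw}{dt}=Rw-N(w)w.\tag{4}$$

The main theorem of [1], Theorem 4 there, concerns (4) with $N=\|\cdot\|_\infty$. It states that $w(t)/S_1^Tw(t)$ tends to the unit principal eigenvector $S_1$ whenever $S_1^Tw(0)\ne0$. It gives no admissible learning rate for (2) or (3), although [1] names the learning rate and large inputs as the two sources of instability.

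The closest discrete time results that we know concern OJA type rules. Karhunen [4] found exact gain conditions for boundedness of the subspace rule. Zufiria [5] and Yi et al. [6] analyzed the averaged form of (1). Chou and Wang [7] obtained convergence rates for (1) with independent inputs, and Kumar and Sarkar [8] treated the normalized algorithm with Markov inputs. These rules are invariant under rotations, so $R$ may be taken diagonal. The ∞-norm rule is neither rotation invariant nor smooth, and its critical learning rates turn out to depend on the dimension. We prove the following for it.

1) For $n\ge81$, the theorem of [1] holds for (3), for all $R$ and throughout the cube $\|w(0)\|_\infty\le\lambda_1$, exactly when $\eta\lambda_1\le\sqrt{2/(\sqrt n-1)}$. The vector itself converges, at an explicit geometric rate. This is the smallest centered cube containing the limit.

2) On the ball $\|w(0)\|_2\le\lambda_1$, the condition $\eta\lambda_1\le2/(7\ln4n)$ suffices. At $\eta\lambda_1=C/\ln n$, with $C$ an absolute constant, orbits can diverge from arbitrarily small starts.

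3) The on-line rule (2) converges for stationary ergodic inputs with $\|x(t)\|_2^2\le B$, without any mixing assumption, if $\eta(t)=c/(t+t_0)\le n^{-1/4}/(2B)$. The constant $1/2$ cannot be replaced by $4$.

## II. Convergence Analysis

Let $n\ge2$. Unless stated otherwise, $R$ is symmetric with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $S_1,\dots,S_n$, as in [1]. Write $\|\cdot\|$ for the Euclidean norm, and assume

$$N(v)\le\|v\|\le\kappa N(v)\qquad(v\in\mathbb R^n).$$

For the infinity norm, $\kappa=\sqrt n$. Multiplying $N$ by a constant only rescales $w$, so every norm is covered. Put $w^*=\lambda_1S_1/N(S_1)$.

With $u_t=\eta w(t)$, $H=\eta R$, $h_i=\eta\lambda_i$ and $h=h_1$, iteration (3) becomes

$$u_{t+1}=[(1-r_t)I+H]u_t,\qquad r_t=N(u_t).\tag{5}$$

**Lemma 1:** If $0\preceq H\preceq hI$, $h\le1$ and $r_t\le1+h$, then $\|u_{t+1}\|\le\max\{\|u_t\|,\kappa h\}$.

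*Proof:* If $r_t\ge1$, the eigenvalues of $(1-r_t)I+H$ lie in $[-h,h]$, and the claim follows. Otherwise let $s=\|u_t\|/\kappa\le r_t<1$. Then $\|u_{t+1}\|/\kappa\le s(1+h-s)$. This is at most $s$ if $s\ge h$. It equals $h-(h-s)(1-s)\le h$ if $s\le h$. ∎

**Theorem 1:** Suppose that

$$h\le\tfrac12,\qquad h^2(\kappa-1)\le2,\qquad N(w(0))\le\lambda_1.\tag{6}$$

Then $r_t<1+h$ for all $t$, and $r_t\le1+h/2$ for all $t\ge3$.

*Proof:* Put $b=1+h^2/2$, so that $\kappa h^2/2\le b\le9/8$. As long as $r_0,\dots,r_{t-1}<1+h$, Lemma 1 gives

$$\|u_t\|\le\kappa\min\{r_t,h\}.\tag{7}$$

The matrix $H-\frac{h+h_n}2I$ has spectral norm $(h-h_n)/2$. Hence

$$r_1\le r_0\Big[1-r_0+h+\frac{(\kappa-1)(h-h_n)}2\Big]\le h+\frac{h(\kappa-1)(h-h_n)}2<1+h,$$

because the first bound increases with $r_0\in[0,h]$.

We show by induction on $t\ge1$ that $r_{t+1}<1+h$ and $r_{t+1}\le19/16$. Write

$$s=r_{t-1},\quad r=r_t,\quad m=\min\{s,h\},\quad c=(1-s)^2-h^2/2.$$

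Eliminating $Hu_{t-1}$ from two consecutive steps of (5) gives

$$u_{t+1}=(2-r-s)u_t-cu_{t-1}+\big(H^2-\tfrac{h^2}2I\big)u_{t-1}.\tag{8}$$

By (7), the last term has norm at most $bm$.

*Case 1: $s>13/16$.* Then $t\ge2$, so $r\le19/16$. Also $\|u_t\|\le(3/16+h)\kappa h$ by (5) and (7). Since $\|H-\frac h2I\|\le h/2$,

$$r_{t+1}\le\big|1+\tfrac h2-r\big|r+\tfrac h2\|u_t\|\le\tfrac14\big(1+\tfrac h2\big)^2+\tfrac98\big(\tfrac3{16}+h\big)\le0.92+\tfrac h2.$$

In the remaining cases $s\le13/16$, so $r+s\le2$. For $t=1$ this follows instead from $s\le1/2$ and $r<3/2$. Thus (8) gives

$$r_{t+1}\le(1-s/2)^2+|c|s+bm.$$

*Case 2: $s\le13/16$ and $c<0$.* Then $s>0.64$ and $|c|\le1/8$, so

$$r_{t+1}\le0.68^2+\tfrac18+\tfrac98h\le0.92+\tfrac h2.$$

*Case 3: $s\le13/16$ and $c\ge0$.* Here $cs+bm\le s(1-s)^2+m$, so

$$r_{t+1}\le1+m-\tfrac74s^2+s^3\le1+h-\tfrac74h^2+h^3.\tag{9}$$

The second inequality holds because the middle expression increases for $s\le h$ and decreases for $h\le s\le13/16$. The right side is less than $1+h$ and at most $19/16$. This closes the induction.

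For the second assertion, let $\psi(s)=s/2-\frac74s^2+s^3$. This function is negative on $[3/8,1]$. On $[0,3/8]$ we have $\psi(s)\le s/2-\frac{11}8s^2<1/16$.

Suppose that $r_{t+1}>1+h/2$ for some $t\ge2$. Then Case 3 applies, and (9) gives $\psi(h)>0$, so $h<3/8$. Choose a linear functional $\ell$ with $|\ell|\le N$ and $\ell(u_{t+1})=r_{t+1}$. Put $p=\max\{\ell(u_t),0\}\le r$. Then

$$(2-r-s)\ell(u_t)\le(2-p-s)p=(1-s/2)^2-(1-s/2-p)^2.$$

Applying $\ell$ to (8) and using $m\le(s+h)/2$, we obtain $(1-s/2-p)^2<\psi(s)$. Therefore $s<3/8$ and $p>9/16$.

If $\ell(u_{t-1})\ge0$, then (8) gives

$$r_{t+1}\le(1-m/2)^2+bm=1+m^2/4+h^2m/2\le1+h/2,$$

a contradiction. So $\ell(u_{t-1})<0$.

Now apply $\ell$ to (8) one step earlier, with $q=r_{t-2}<1+h<11/8$. Since $2-s-q>0$,

$$p\le q\,|(1-q)^2-h^2/2|+bh.$$

The first term is at most $4/27$ if $q\le1-h/\sqrt2$, and at most $\frac{11}8\cdot\frac{h^2}2<0.1$ otherwise. The second is less than $0.41$. Hence $p<0.56<9/16$, again a contradiction. ∎

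For a start of moderate Euclidean length, much larger learning rates are safe. The proof passes from a resolvent bound to a bound on the iterates, in the spirit of the Kreiss matrix theorem.

**Theorem 2:** Suppose that

$$h\le\frac1{7\ln(2\kappa)},\qquad\eta\|w(0)\|\le\frac13.\tag{10}$$

Then $r_t\le5/6$ for all $t$.

*Proof:* Let $\ell$ be a real linear functional with $|\ell|\le N$. Its complex linear extension satisfies $|\ell(v)|\le\|v\|$. Define

$$g_t(\zeta)=\ell\big((I+\zeta H)^{-1}u_t\big),\qquad-\frac1{2h}\le\operatorname{Re}\zeta\le3.$$

We prove by induction that $r_t\le5/6$ and that, for every such $\ell$, $|g_t|\le1/3$ on the line $\operatorname{Re}\zeta=3$. Both statements hold at $t=0$. By (5),

$$g_{t+1}(\zeta)=(1-r_t-\zeta^{-1})g_t(\zeta)+\zeta^{-1}\ell(u_t).$$

On that line,

$$|1-r_t-\zeta^{-1}|^2=(1-r_t)^2-\frac{6(1-r_t)-1}{|\zeta|^2}\le(1-r_t)^2.$$

Thus $|g_{t+1}|\le(1-r_t)/3+r_t/3=1/3$ there.

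Throughout the strip, $g_{t+1}$ is analytic and $\|(I+\zeta H)^{-1}\|\le2$. Since $h<1/3$, Lemma 1 gives $|g_{t+1}|\le2\kappa/3$. Hadamard's three lines theorem says that, for a bounded analytic function on a vertical strip, the logarithm of the supremum of its modulus on vertical lines is convex. With $\vartheta=3/(3+1/(2h))\le6h$, it yields

$$|\ell(u_{t+1})|=|g_{t+1}(0)|\le\tfrac13(2\kappa)^\vartheta\le\tfrac13e^{6/7}<\tfrac56.$$

Taking the supremum over $\ell$ completes the induction. ∎

**Theorem 3:** Assume (6) or (10), and let $S_1^Tw(0)\ne0$. Then the solution of (3) satisfies

$$w(t)=\operatorname{sgn}(S_1^Tw(0))\,w^*+O\big([1-\eta(\lambda_1-\lambda_2)]^t\big),$$

where the implied constant depends on the orbit. In particular, $N(w(t))\to\lambda_1$.

*Proof:* As in [1], we compare the coordinates $z_i(t)=S_i^Tu_t$. They satisfy

$$z_i(t+1)=(1+h_i-r_t)z_i(t).\tag{11}$$

By Theorem 1 or 2, $z_1(t)$ keeps its sign and never vanishes, and $r_t\le1+h/2$ for $t\ge3$. For $i\ge2$, the ratio $|1+h_i-r|/(1+h-r)$ is less than $1$ on the compact interval $0\le r\le1+h/2$. Hence $z_i(t)/z_1(t)\to0$ geometrically.

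Let $a_t=|z_1(t)|N(S_1)$. Then $r_t=(1+\varepsilon_t)a_t$ with $\varepsilon_t\to0$ geometrically, and

$$a_{t+1}-h=(1-a_t)(a_t-h)-\varepsilon_ta_t^2.\tag{12}$$

For large $t$, (11) gives $a_{t+1}\ge a_t$ when $a_t\le h/2$, and $a_{t+1}\ge h^2/4$ otherwise. So $\liminf a_t>0$. Also $\limsup a_t\le1+h/2<2$. By (12), $a_t\to h$ geometrically, and therefore $\sum_t|r_t-h|<\infty$.

Put $\varrho=1-h+h_2$. Equation (11) now gives $z_i(t)=O(\varrho^t)$ for $i\ge2$, so $\varepsilon_t=O(\varrho^t)$. Since $1-a_t\to1-h<\varrho$, equation (12) gives $a_t-h=O(\varrho^t)$. ∎

Every initial vector satisfies (10) once $\eta$ is small enough. Theorem 3 therefore covers all the starts treated in [1]. To prove sharpness we need a criterion for divergence.

**Lemma 2:** Let $N=\|\cdot\|_\infty$, let $\ell(v)=v_1$, and let $L>\|H\|$. Put

$$\xi=|\ell(u)|,\qquad\beta=\sup_{j\ge1}L^{1-j}|\ell(H^ju)|.$$

If $\xi>\max\{6,L+1\}$ and $\beta<\xi^2/4$, then the orbit of (5) from $u$ tends to infinity. These conditions are open in $(H,u)$.

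*Proof:* Let $q=\|u\|_\infty-1\ge\max\{5,L,3\xi/4\}$. After one step the two quantities satisfy

$$\xi'\ge q\xi-\beta\ge\tfrac23q\xi\ge3\xi,\qquad\beta'\le(q+L)\beta<\tfrac12q\xi^2\le\tfrac19q^2\xi^2\le\tfrac14\xi'^2.$$

So the argument can be repeated. Since $L>\|H\|$, the quantity $\beta$ is continuous in $(H,u)$. ∎

**Theorem 4:** Let $N=\|\cdot\|_\infty$. In each case below, there is a positive definite $R$ with simple largest eigenvalue and $\eta\lambda_1=h$ for which (3) has the stated property.

(i) If $h>\sqrt{2/(\sqrt n-1)}$, some start with $\|w(0)\|_\infty\le\lambda_1$ and $S_1^Tw(0)\ne0$ has $S_1^Tw(t)=0$ for all $t\ge2$.

(ii) If $4n^{-1/4}\le h\le1$, orbits tend to infinity from a nonempty open subset of the cube $\|w(0)\|_\infty\le\lambda_1$.

(iii) If $C/\ln n\le h\le1$, where $C$ is an absolute constant, orbits tend to infinity from a nonempty open subset of every neighborhood of $0$.

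*Proof:* Let $\mathbf 1=(1,\dots,1)^T$, and let $S$ be the unit vector along $\sqrt n\,e_1+\mathbf 1$. Then

$$SS^T\mathbf 1=\tfrac12(\sqrt n\,e_1+\mathbf 1).\tag{13}$$

For (i) and (ii), take $H=h[\epsilon I+(1-\epsilon)SS^T]$ with $\epsilon>0$ small.

(i) Let $u_0=a\mathbf 1$. At $a=h$, the first coordinate of $u_1$ is

$$h+h^2(1-\epsilon)(\sqrt n-1)/2>1+h.$$

By continuity, some $a\in(0,h)$ gives $r_1=1+h$. Then (11) gives $z_1(t)=0$ for $t\ge2$.

(ii) First take $\epsilon=0$ and $u_0=h\mathbf 1$. Then $H^ju_1=h^{j-1}Hu_0$ for $j\geq 1$. For $u=u_1$ and $L=2$ we get

$$\xi\ge\beta=h^2(\sqrt n+1)/2>8.$$

Lemma 2 applies. It still applies after small changes of $\epsilon$ and $u_0$.

(iii) We construct a point that satisfies Lemma 2 and has a backward orbit tending to $0$.

*Step 1: a rational function.* Let $\Lambda_0\ge1$ be a large constant, to be fixed in Step 2. Until then, implied constants are absolute. Put

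$$m=\lceil\Lambda_0/h\rceil,\quad\Lambda=mh,\quad d=3m,\quad\theta_i=\tfrac h2(1+i/d)\quad(1\le i\le d).$$

Split the indices into three sets $J_1,J_2,J_3$ of size $m$. Let $\Theta_\nu=\sum_{i\in J_\nu}\theta_i\in[\Lambda/2,\Lambda]$, and define

$$G=G_1G_2G_3,\qquad G_\nu(s)=\frac s{\Theta_\nu}\Big(1-\prod_{i\in J_\nu}\frac s{s+\theta_i}\Big).$$

The poles of $G$ are simple and $G(\infty)=1$. Hence, for real numbers $c_i$,

$$1-G(s)=\sum_{i=1}^d\frac{c_i}{s+\theta_i}.$$

We need three estimates:

$$|c_i|\le e^{O(d)};\qquad|G|+|G'|=O(\Lambda^{-2})\ \text{ on }|s-1|\le1;\qquad|G|\le64\ \text{ on }|s|=2\Lambda.\tag{14}$$

For the first, at $s=-\theta_i$ we have $|s/(s+\theta_j)|\le2d/|i-j|$ for $j\ne i$. Any product of such factors over distinct $j$ is at most

$$\frac{(2d)^{d-1}}{(i-1)!\,(d-i)!}\le\frac{(4d)^{d-1}}{(d-1)!}\le(4e)^d.$$

Together with $|s|/\Theta_\nu\le2$, this bounds the residue.

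For the second, the disc lies in $\operatorname{Re}s\ge0$. There the product in $G_\nu$ has modulus at most $1$, and its derivative has modulus at most $\Theta_\nu/|s|^2$. So $|G_\nu|\le4|s|/\Lambda$ and $|G_\nu'|\le4/\Lambda+1/|s|$. The product rule gives the estimate.

For the third, $|s+\theta_i|\ge\Lambda$ on the circle. The product therefore differs from $1$ by at most $e^{\Theta_\nu/\Lambda}-1\le2\Theta_\nu/\Lambda$, so $|G_\nu|\le4$.

*Step 2: the matrix and the point.* Let $p=\lfloor(n-1)/d\rfloor$, which is positive for the $C$ chosen below. Let $V$ be spanned by $e_1$ and the indicator vectors of $d-1$ disjoint subsets of $\{2,\dots,n\}$ of size $p$. With $\ell(v)=v_1$,

$$\|v\|_\infty\le|\ell(v)|+\|v\|/\sqrt p\qquad(v\in V).\tag{15}$$

Choose an orthonormal basis $U_1,\dots,U_d$ of $V$ with $\ell(U_i)=d^{-1/2}$. Define $HU_i=\theta_iU_i$, and $H=\frac h2I$ on $V^\perp$. The largest eigenvalue is $h$, and it is simple. Put $A=I+H$ and

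$$\bar u=\Lambda^{3/2}\sqrt d\sum_i\frac{c_i}{1+\theta_i}U_i.$$

For $|\zeta|\le1$,

$$\sum_{j\ge0}\ell(A^{-j}\bar u)\zeta^j=\Lambda^{3/2}[1-G(1-\zeta)].$$

We evaluate this at $\zeta=0$, and also apply Parseval's identity to its derivative. By (14) and the Cauchy–Schwarz inequality,

$$\ell(\bar u)=\Lambda^{3/2}(1+O(\Lambda^{-2})),\qquad\sum_{j\ge1}|\ell(A^{-j}\bar u)|=O(\Lambda^{-1/2}).\tag{16}$$

Next, integrate $(1-G(s))(-s)^j/(1-s)$ over $|s|=2\Lambda$. The residues at the points $-\theta_i$ sum to $\Lambda^{-3/2}\ell(H^j\bar u)$, and the residue at $1$ is $O(1)$. By (14), uniformly in $j$,

$$|\ell(H^j\bar u)|=O\big(\Lambda^{3/2}(2\Lambda)^j\big).$$

With $L=2\Lambda$, we thus have $\xi\sim\Lambda^{3/2}$ and $\beta=O(\Lambda^{5/2})$. Fix $\Lambda_0$ so large that $\bar u$ satisfies Lemma 2 and the sum in (16) is at most $1/8$.

Now $d=O(1/h)$ and $\|\bar u\|\le e^{O(1/h)}$. Define $W(u)=\sum_{j\ge1}\|A^{-j}u\|_\infty$. Since $n\ge e^{C/h}$, inequality (15) gives, for a large absolute constant $C$,

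$$W(\bar u)\le\frac18+\frac{2\|\bar u\|}{h\sqrt p}\le\frac14.$$

*Step 3: the backward orbit.* Suppose $W(u)\le1/4$. For $0\le r\le1/2$, let

$$v=(A-rI)^{-1}u=\sum_{i\ge0}r^iA^{-i-1}u.$$

The triangle inequality gives

$$\|v\|_\infty+W(v)\le\frac{W(u)}{1-r}\le W(u)+\frac r2\le\frac12.$$

By the intermediate value theorem, some $r\in[0,1/2]$ has $\|v\|_\infty=r$. For this $r$, iteration (5) maps $v$ to $u$, and $W(v)\le W(u)-\|v\|_\infty/2$.

Repeating this from $\bar u$ produces a backward orbit with summable norms. Its points tend to $0$. By Lemma 2 and continuity, each has a neighborhood of divergent starts. ∎

When $\kappa=\sqrt n$ and $n\ge81$, the second inequality of (6) implies the first. Theorems 3 and 4(i) therefore give the exact threshold in claim 1) of the Introduction. Theorems 3 and 4(iii) give claim 2).

We turn to the on-line rule. The proof uses the averaging condition of Kushner and Clark [9] and a classical invariant cone argument. As in Lee et al. [10], an exceptional null set is then pulled back to time zero. A homogeneous change of variables lets us work without smoothness of $N$.

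**Theorem 5:** Let $x(t)$ be stationary and ergodic with $E\|x(t)\|^2<\infty$ and $\lambda_1>\lambda_2$, where $R$ may be singular. Let $\eta(t)=c/(t+t_0)$ with $c,t_0>0$.

(i) With probability one, for Lebesgue almost every $w(0)$, the solution of (2) is either unbounded or converges to one of $\pm w^*$.

(ii) If $\|x(t)\|^2\le B$, $\eta(0)B\le1/(2\sqrt\kappa)$ and $N(w(0))\le B$, the solution is bounded. Hence, with probability one, it converges to one of $\pm w^*$ for almost every such start.

(iii) For the infinity norm, (ii) fails if its bound $\frac12n^{-1/4}$ on $\eta(0)B$ is replaced by any $h\in[4n^{-1/4},1]$.

*Proof:* (i) Write $X_t=x(t)x^T(t)$ and $\eta_t=\eta(t)$. Divide time into consecutive blocks $[T_k,T_{k+1})$, each ending as soon as its learning rates sum to at least $1$. For $T_k\le t\le T_{k+1}$, put $\tau_t=\sum_{T_k\le j<t}\eta_j$.

The ergodic theorem gives $\eta_t\sum_{j<t}(X_j-R)\to0$ almost surely. Fix an input sequence with this property. Summation by parts, with $\eta_{j-1}-\eta_j=\eta_{j-1}\eta_j/c$, gives

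$$\max_{T_k\le t\le T_{k+1}}\Big\|\sum_{T_k\le j<t}\eta_j(X_j-R)\Big\|\to0.\tag{17}$$

Taking traces shows that the block sums of $\eta_j\|X_j\|$ are bounded.

Fix an integer $M\geq 1$ and consider orbits that remain in $\|w\|\le M$. At times so late that $\eta_tM\le1/2$, lift such an orbit by writing $w(t)=v_t/Y_t$, where $Y_t>0$ and $Y_{t+1}=Y_t/(1-\eta_tN(w(t)))$. Then

$$(v_{t+1},Y_{t+1})=(v_t,Y_t)+(\eta_t+\chi_t)\,(X_tv_t,N(v_t)),\qquad\chi_t=\frac{\eta_t^2N(v_t)/Y_t}{1-\eta_tN(v_t)/Y_t}.\tag{18}$$

On the convex cone $\|v\|\le MY$, we have $\chi_t=O(\eta_t^2)$, with local Lipschitz constant $O(\eta_t^2/Y)$. So the term containing $\chi_t$, extended by zero at the origin, is Lipschitz on this cone with constant $O(\eta_t^2(1+\|X_t\|))$. The block sums of these constants tend to zero.

Let $(\Delta v,\Delta Y)$ be the difference of two solutions of (18) in the cone. One of them may be the zero solution. Put $D=\|\Delta v_{T_k}\|+|\Delta Y_{T_k}|$. By Gronwall's inequality, the difference and its total variation over block $k$ are $O(D)$. Summation by parts and (17) then give $\sum_{T_k\le j<t}\eta_j(X_j-R)\Delta v_j=o(D)$. A second use of Gronwall's inequality yields

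$$\Delta v_t=e^{\tau_tR}\Delta v_{T_k}+o(D),\qquad|\Delta Y_{T_{k+1}}|\le|\Delta Y_{T_k}|+e^{\lambda_1}\|\Delta v_{T_k}\|+o(D).\tag{19}$$

Here $o(D)/D\to0$ as $k\to\infty$, uniformly over the block and over the two solutions.

Set $\alpha=e^{\lambda_1}$, $\gamma=e^{\lambda_2}\ge1$, $\delta=(\alpha-\gamma)/5$ and $Q=I-S_1S_1^T$. Define

$$a_k=|S_1^T\Delta v_{T_k}|,\qquad b_k=\|Q\Delta v_{T_k}\|+\frac\delta{2\alpha}|\Delta Y_{T_k}|.$$

By (19), there is a $K$, independent of the solutions, such that for $k\ge K$,

$$a_{k+1}\ge\alpha a_k-\delta(a_k+b_k),\qquad b_{k+1}\le\gamma b_k+\delta(a_k+b_k).$$

Once $a_k\ge b_k$, this inequality persists, and $a_k$ grows by a factor of at least $\alpha-2\delta$ per block. If it never holds, the difference at time $T_k$ is $O((\gamma+2\delta)^k)$.

Consider points $w$ whose orbit from time $T_K$ stays in the ball. Call $w$ *slow* if its lift from $(w,1)$, compared with the zero solution, has $a_k<b_k$ for all $k\ge K$. Two slow points cannot differ by a nonzero multiple of $S_1$. Otherwise the difference of their lifts would have $a_K>b_K=0$, and it would grow at rate at least $\alpha-2\delta>\gamma+2\delta$, faster than both lifts. The slow points form a Borel set, so by Fubini's theorem they form a null set.

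For a point that is not slow, compare its lift with zero. Eventually $b_k\le a_k$, so $D=O(a_k)$. Then (19) gives

$$S_1^Tv_{T_{k+1}}=(\alpha+o(1))S_1^Tv_{T_k},\qquad\|Qv_{T_{k+1}}\|\le\gamma\|Qv_{T_k}\|+o(a_k).$$

Hence $\|Qv_{T_k}\|/a_k\to0$, and the sign $\sigma$ of $S_1^Tv_{T_k}$ is eventually constant. By (18) and (19), within block $k$,

$$\frac{v_t}{a_k}=\sigma e^{\lambda_1\tau_t}S_1+o(1),\qquad\frac{Y_t}{a_k}=\frac{Y_{T_k}}{a_k}+\frac{N(S_1)}{\lambda_1}(e^{\lambda_1\tau_t}-1)+o(1).$$

The bounded sequence $d_k=Y_{T_k}/a_k-N(S_1)/\lambda_1$ therefore satisfies $d_{k+1}=d_k/\alpha+o(1)$, so it tends to zero. Consequently $v_t/Y_t\to\sigma w^*$.

It remains to pull back the slow set. Each update $F(w)=w+\eta_t(X_tw-N(w)w)$ is locally Lipschitz. The points where $N$ is differentiable form a cone of full measure, and $\nabla N$ is constant along each of its rays. On such a ray, $\det DF$ is a polynomial in the radius with constant term $\det(I+\eta_tX_t)>0$. So $\det DF\ne0$ almost everywhere.

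For a Borel null set $Z$, the area formula [11] gives

$$\int_{F^{-1}(Z)}|\det DF(w)|\,dw=\int_Z\#F^{-1}(z)\,dz=0.$$

Thus $F^{-1}(Z)$ is null. Applying this $T_K$ times and taking the union over $M$ proves (i).

(ii) We show inductively that $\|w(t)\|\le\kappa B$ and $\rho:=N(w(t))\le\bar\rho:=\sqrt\kappa B$. Since $\eta_t\bar\rho\le1/2$, Lemma 1 with $H=\eta_tX_t$ and $h=\eta_tB$ preserves the first bound. For the second,

$$N(w(t+1))\le(1-\eta_t\rho)\rho+\eta_t\kappa B^2=\rho+\eta_t(\bar\rho+\rho)(\bar\rho-\rho)\le\bar\rho.$$

(iii) Take $x(t)=\pm\sqrt B\,S$ with independent fair signs and $S$ as in (13). Let $c=ht_0/B$. As $t_0\to\infty$, any fixed number of steps of (2) approaches the iteration in Theorem 4(ii) with $\epsilon=0$.

So for large $t_0\ge1$ there is a time $t$ at which $\eta_t\|w(t)\|>6\sqrt n$, for a nonempty open set of starts in the cube. This inequality implies $\|w(t+1)\|\ge4\|w(t)\|$. It persists because $\eta_{t+1}\ge\eta_t/2$, so these orbits diverge. ∎

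## III. Numerical Example

The following example can be checked by hand. Take $n=121$ and $R=I+4SS^T$, with $S$ the unit vector along $11e_1+\mathbf 1$. Then $\lambda_1=5$, and all other eigenvalues equal $1$. Let $w(0)=5\cdot\mathbf 1$.

The critical learning rate is $1/(5\sqrt5)\approx0.0894$. For every $\eta$ up to this value, Theorem 3 gives

$$w(t)\to\tfrac5{12}(11e_1+\mathbf 1),\qquad\|w(t)\|_\infty\to5.$$

For $\eta=0.1$, equation (13) gives instead

$$w(1)=11e_1+4\cdot\mathbf 1,\qquad w(2)=0.6\,(11e_1-\mathbf 1).$$

The vector $w(2)$ is orthogonal to $S$. The eigenvalue estimates $\|w(t)\|_\infty$ are $5,\ 15,\ 6,\ 3,\ 2.4,\ 2.064,\dots$, and in exact arithmetic they tend to the smallest eigenvalue $1$.

## IV. Conclusion

The convergence theorem of [1] has been extended from the differential equation to the averaged and on-line algorithms, for every norm. For the ∞-norm rule, the critical value of $\eta\lambda_1$ is exactly $\sqrt{2/(\sqrt n-1)}$ on the cube when $n\ge81$, and it has order $1/\ln n$ on the Euclidean ball. For $n\ge256$, the on-line bound is optimal within a factor of $8$.

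Some constants remain undetermined. For $n<81$, we have only shown that the threshold on the cube lies between $1/2$ and $\sqrt{2/(\sqrt n-1)}$. The best constants in the logarithmic and on-line bounds are also open.
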